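# The price of shallow experiments in quantum process tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bars for a quantum process depend on how its uses are wired together. We ask how many extra uses are needed when an experiment that calls the process $n$ times in sequence must be run in fewer rounds. For an unknown $d$-dimensional unitary gate $U$ we find an asymptotically exact exchange rate: one round is worth $d$ uses. With $N$ uses in $R\gg d^4$ rounds, every such experiment can be reproduced with small error, on arbitrary quantum inputs, once $N+dR$ slightly exceeds $(d+1)n$. Slightly below this value, $U^n$ cannot be implemented with small error. For large $d$ the lower bound persists, up to a factor $O(\log d)$, when one only wants a constant error bar on a single transition probability. We then treat arbitrary noisy channels with input dimension $d$, and experiments with no external input and a classical outcome. For constant error, large $d$ and $n\ge C\log d$, the worst-case cost is $\Theta(nd^2/\log d)$ uses in a single round, and $\Theta(n^2d^2/\log^2 d)$ copies of the Choi state. Only uses of the process are counted.

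## I. Introduction

Thinh, Faist, Helsen, Elkouss and Wehner [1] extended the confidence regions of Christandl and Renner [2] from states to processes. They treat prepare-and-measure and ancilla-assisted experiments, in which each use of the process receives its own input. Unlike a state, however, a process can be applied to its own output. Long coherent sequences amplify small errors and can give much smaller error bars. To judge any shallow scheme, one needs to know what is lost by giving such sequences up.

The known answers depend on the task. For a single phase, entangled parallel uses match sequential ones [3]. For full tomography of a unitary they match up to a constant factor [4, 5]. Sequential strategies are better for some problems of channel discrimination [6], Hamiltonian estimation [7] and gate transformation [8]. Limits on parallelization are known for discrete oracles [9, 10], and evolution time can be transferred probabilistically between identical systems [11].

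Port-based teleportation [12] gives a conversion that works for every task: it replaces $n$ sequential uses by $O(n^2d^2)$ Choi states [13]. Its resource state can be reused [14], and random dilations also convert parallel uses into sequential ones [15]. These works do not determine the optimal conversion, or its dependence on the number of rounds.

**Summary of main results:**

(i) For unitary gates, $N$ uses in $R$ rounds are worth $(N+dR)/(d+1)$ sequential uses, for small error and $R\gg d^4$. In particular, a number of rounds independent of $n$ suffices for an overhead close to $d+1$. The matching lower bound concerns experiments with a quantum input.

(ii) For large $d$, the same lower bound holds within a factor $O(\log d)$ for estimating one transition probability of $U^n$.

(iii) For all channels, and experiments without external input, we determine the cost of one round and the cost of independent inputs up to constant factors. This holds for constant error, large $d$ and $n\ge C\log d$. Neither cost depends on the output dimension or the Kraus rank.

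Section II defines the model, Section III states the theorems and Section IV gives examples. All proofs are in the Appendices.

## II. Setup and workflow

The unknown process is a memoryless channel $\Lambda_{A\to B}$, with $\dim A=d\ge2$ and $B$ finite-dimensional. It is a *gate* if $B=A$ and $\Lambda(\rho)=U\rho U^\dagger$.

An *$R$-round experiment* applies $\Lambda^{\otimes w_1},\dots,\Lambda^{\otimes w_R}$ in turn, with fixed widths $w_r$. Arbitrary known operations, with unlimited quantum memory, act before, between and after the rounds. The number of uses is $N=\sum_r w_r$. We call an experiment

- *sequential* if every width is one;
- *closed* if it has no external input and returns one of finitely many classical outcomes;
- *product* if it is closed, has one round, and gives each use its own input and ancilla, chosen in advance and possibly at random.

A product experiment may end with a joint measurement. This class contains both schemes of [1].

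One experiment *reproduces* another with error $\epsilon$ if, for every process under consideration, their overall channels differ by at most $\epsilon$ in $\frac12\|\cdot\|_\diamond$. For closed experiments this is the total variation distance between the outcome distributions.

A qubit gate shows how rounds can be saved. A first round of tomography lets us cancel most of $U$, leaving $e^{iH}$ with $H$ small and unknown. We encode the data qubit with the optimal $1\to4$ cloning isometry, apply $e^{iH}$ to all four clones, and decode. Each clone carries half of the Bloch vector, so the data evolves by $e^{2iH}$ to first order. Four parallel uses have replaced two sequential ones. One round has been saved at the price of $d=2$ extra uses.

## III. Main results

### A. The exchange rate for gates

**Theorem 1.** *Let $d\ge2$ and $0<\epsilon<1$.*

*(a) For $2\le R\le n$, every sequential experiment with $n$ uses can be reproduced on all gates, with error $\epsilon$, by an $R$-round experiment satisfying*
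$$N+dR\le(d+1)\,n\left(1+\frac{Cd^2\ln(2/\epsilon)}{\sqrt{\epsilon R}}\right),$$
*where $C$ is an absolute constant.*

*(b) If an $R$-round experiment with $N$ uses implements $U^n$ with error $\epsilon$ for every gate $U$, then*
$$N+dR\ge(d+1)\,n\,\big(1-10\,\epsilon^{1/3}\big).$$

Fix $d$, let $R\to\infty$ with $R\le n$, and take for instance $\epsilon=R^{-1/2}$. The optimal number of uses is then
$$N=n+d\,(n-R)+o(n).\tag{1}$$

Part (a) combines optimal cloning [16] with randomized compilation of Hamiltonians [17]. Part (b) shows that the monogamy of entanglement limits every protocol to the rate of the cloner.

### B. The exchange rate for an error bar

Part (b) uses an input that the experiment cannot copy. A tomographer prepares her own inputs, so she might hope to escape it. The next theorem shows that, in the worst case, this gains her at most a logarithmic factor in $N+dR$.

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$ and all $n$. Suppose a closed $R$-round experiment with $N$ uses decides whether $|\langle1|U^n|0\rangle|^2$ is at least $0.9$ or at most $0.1$, with success probability $2/3$ on every gate satisfying one of these. Then*
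$$N+dR\ge c\,dn/\log d .$$

A sequential experiment solves this problem with $n$ uses. The theorem holds for arbitrarily large $n$ at fixed $d$. A classical function on $d$ inputs, in contrast, is learned completely in one round of $d$ queries.

### C. One round and independent inputs, for all channels

**Theorem 3.** *Fix $0<\epsilon\le1/3$. Let $d\ge d_0(\epsilon)$ and $n\ge C\log d$, with $C$ an absolute constant. Consider the least $N$ that suffices to reproduce, with error $\epsilon$, every closed sequential experiment with $n$ uses, on all channels with input dimension $d$ and any given output space. Up to factors depending only on $\epsilon$, it is*
$$\frac{nd^2}{\log d}\ \text{ for one-round experiments},\qquad \frac{n^2d^2}{\log^2d}\ \text{ for product experiments}.$$
*The upper bounds hold for all $n\ge1$, with inputs depending only on $n,d,\epsilon$. In the product case these inputs are maximally entangled pairs. The lower bounds hold for two-outcome experiments, and they hold for gates when $n\ge n_0(d)$.*

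For the upper bounds, we write the experiment as a polynomial in the Stinespring isometry and substitute annihilation operators for its variables. The resulting operator $K$ produces exactly the desired state, but it is not a contraction. We show that $K^\dagger K$ nevertheless acts almost as the identity on the states that occur. The polar part of $K$ therefore does the job, and this is the source of the logarithmic savings.

## IV. Application: Examples

**One and two qubits.** By (1), a qubit gate needs $N\approx3n-2R$ uses, so halving the depth doubles the number of uses. A two-qubit gate needs $N\approx5n-4R$, so halving the depth triples it. For a qubit rotation about a *known* axis, a repetition code implements $U^n$ with $n$ uses in one round. The price comes from not knowing the axis.

**Confidence regions.** Suppose a sequential experiment reports a region, from a finite list, with confidence level $1-\alpha$. It could be an interval for the diamond distance or for the worst-case entanglement fidelity. Its reproduction has level at least $1-\alpha-\epsilon$, and the distribution of the reported region changes by at most $\epsilon$. In Theorem 3 the inputs can be sent before the figure of merit is chosen.

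**From states to processes.** Suppose $d$ is large and a decision problem about channels needs more than $S$ Choi states for success probability $2/3$. By Theorem 3, every sequential experiment with success probability $0.9$ needs $\Omega(\sqrt S\log d/d)$ uses.

## V. Conclusions

For closed experiments on gates, with $d$ large and $n\ge n_0(d)$, the worst-case overhead $N/n$ at constant error is as follows.

| Available experiments | Overhead |
|---|---|
| Independent inputs | $\Theta(nd^2/\log^2d)$ |
| One round | $\Theta(d^2/\log d)$ |
| $d^4\le R\le cn/\log d$ rounds | $O(d)$ and $\Omega(d/\log d)$ |

With a quantum input and vanishing error, the last row sharpens to the law (1).

We have not determined the trade-off for $1<R<d^4$, or whether the logarithm in Theorem 2 is necessary. The many-round law is proved only for gates, and noise may change its rate. We make no claim that the measurements in Theorem 3 can be implemented efficiently.

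## Appendix A: Notations & preliminaries

Inner products are antilinear in the first argument. We write $P$ for a copy of $A$, and $|W\rangle\!\rangle=\sum_i|i\rangle_P\otimes W|i\rangle$. Known operations are purified throughout. Other notation is local to each appendix.

For an operator $H$ on $A$ and a round of width $w$, put $\mathbf H=\sum_{s=1}^wH^{(s)}$. If the gate is $e^{i\theta H}$, we regard each round as an evolution of duration $\theta$ generated by $\mathbf H$. Let $\psi(u)$ be the state at time $u$ and $\mathcal W(u,v)$ the propagator. For a derivative $\partial$ in any parameter of $H$, Duhamel's formula gives
$$\partial\psi(u)=i\int_0^u\mathcal W(u,v)\,(\partial\mathbf H)\,\psi(v)\,dv .\tag{A1}$$
For two generators it gives
$$\|\psi_H(u)-\psi_{H'}(u)\|\le\int_0^u\|(\mathbf H-\mathbf H')\psi_{H'}(v)\|\,dv .\tag{A2}$$

The following is the standard singlet monogamy bound; see [18].

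**Proposition 1.** *Let $\Gamma_s=|\mathbb 1\rangle\!\rangle\langle\!\langle\mathbb 1|$ act on a fixed register $\mathbb C^m$ and an $m$-dimensional subspace of register $s$. Then $\|\sum_{s=1}^w\Gamma_s\|\le w+m-1$.*

*Proof.* Write $\Gamma_s=J_sJ_s^\dagger$, where $J_s$ inserts $|\mathbb 1\rangle\!\rangle$. The sum has the same norm as the block matrix $[J_s^\dagger J_{s'}]$. Its diagonal blocks equal $m$, and its other blocks have norm at most one. ∎

We use two known results.

**Cloning** [16]. For each $w\ge1$ there is a channel from $A$ to $A^{\otimes w}$ whose single-register marginals are $\rho\mapsto\eta\rho+(1-\eta)\mathbb 1/d$, with $\eta=\frac{w+d}{w(d+1)}$.

**Parallel tomography** [5, Theorem 1.1]. One round of $O(d^2/\sigma)$ uses of a gate gives a unitary estimate within diamond norm $\sigma$, with probability $2/3$.

We apply the second result with parallel repetition and the usual median argument. For $\sigma\le1$, one round of $O(d^2\sigma^{-1}\ln(2/\epsilon))$ uses then gives, with probability $1-\epsilon/2$, a unitary $\hat U$ such that $\hat U^\dagger U=e^{iH}$ up to a phase and $\|H\|\le\sigma$.

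## Appendix B: The exchange rate for gates

### 1. Proof of Theorem 1(a)

Use the first round for tomography with
$$\sigma=\frac{\sqrt{\epsilon R}}{4(d+1)n},$$
and suppose it succeeds. Each later use of $U$ then supplies one use of $e^{iH}$.

**An amplifier.** Given an integer $b\ge1$, put $w=(d+1)b-d$. Let $K$ be a Stinespring isometry of the $1\to w$ cloner. Since $w\eta=b$,
$$K^\dagger\mathbf HK=bH+\text{scalar}.$$
Let $\mathcal A$ be the channel that applies $K$, then $e^{i\mathbf H}$, and then the decoder
$$X\mapsto K^\dagger XK+\operatorname{tr}[(1-KK^\dagger)X]\,\mathbb 1/d .$$
Expand in $H$. The second term of the decoder vanishes at orders zero and one. The commutator with $\mathbf H$ has diamond norm at most $2w\sigma$. Taylor's theorem therefore gives
$$\|\mathcal A-\mathrm{id}-ib[H,\cdot\,]\|_\diamond\le2w^2\sigma^2 .\tag{B1}$$

**One block.** Let $B(U)$ be a unitary segment of the sequential experiment containing $b$ uses. Let $Y_t$ be the part of $B(\hat U)$ before its $t$-th use, and put $H_t=Y_t^\dagger(H\otimes1)Y_t$. Up to a phase,
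$$B(U)=B(\hat U)\,e^{iH_b}\cdots e^{iH_1}.$$
Conjugation by the product of exponentials is within $2b^2\sigma^2$ of $\mathrm{id}+i[\sum_tH_t,\cdot\,]$.

To simulate the block, choose $t\in\{1,\dots,b\}$ uniformly. Apply $Y_t$, then $\mathcal A$, then $Y_t^\dagger$, and finally $B(\hat U)$. By (B1), the average over $t$ has the correct first-order term. The diamond-norm error is at most
$$2(w^2+b^2)\sigma^2\le4(d+1)^2b^2\sigma^2 .$$

**All blocks.** Split the experiment into $R-1$ nonempty blocks of lengths $b_r\le\lceil n/(R-1)\rceil\le4n/R$. The total error in $\frac12\|\cdot\|_\diamond$ is at most $8(d+1)^2n^2\sigma^2/R=\epsilon/2$. Failure of the tomography adds $\epsilon/2$.

The blocks use the gate $(d+1)n-d(R-1)$ times. The first round uses it
$$O\!\left((d+1)n\cdot\frac{d^2\ln(2/\epsilon)}{\sqrt{\epsilon R}}\right)$$
times. This term also absorbs the remaining additive $d$. ∎

### 2. Proof of Theorem 1(b)

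Put $L=N+dR$ and $L_0=(d+1)n$. We may assume $L\le L_0$.

Let $G_1,\dots,G_{d^2-1}$ be a Hilbert–Schmidt orthonormal basis of traceless Hermitian matrices. Take $U=e^{iH}$ with $H=\sum_\alpha h_\alpha G_\alpha$. The $h_\alpha$ are independent centered Gaussians of standard deviation
$$s=\frac{\delta}{n\sqrt d},\qquad\delta=\epsilon^{1/6}.$$

Give the experiment half of $|\mathbb 1\rangle\!\rangle_{PA}/\sqrt d$. Let $\Psi(h)$ be its purified output, and let $\phi(h)=|e^{inH}\rangle\!\rangle/\sqrt d$ be the ideal output. Define
$$D=-i\sum_\alpha(G_\alpha^T)_P\,\partial_\alpha,\qquad\|\nabla\Psi\|^2=\sum_\alpha\|\partial_\alpha\Psi\|^2 .$$

**What the experiment can supply.** Operators on $P$ commute with the whole experiment. Moreover,
$$\sum_\alpha G_\alpha^T\otimes G_\alpha=|\mathbb 1\rangle\!\rangle\langle\!\langle\mathbb 1|-1/d,\qquad\sum_\alpha G_\alpha\otimes G_\alpha=\mathrm{SWAP}-1/d .$$
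In a round of width $w$, these identities and Proposition 1 give
$$\Big\|\sum_\alpha G^T_\alpha\otimes\mathbf G_\alpha\Big\|\le w+d-1-\frac wd=\frac{d-1}d(w+d),\qquad\sum_\alpha\mathbf G_\alpha^2\le w(w+d).$$
By (A1), for every $h$,
$$\|D\Psi\|\le\tfrac{d-1}dL,\qquad\|\nabla\Psi\|\le L .\tag{B2}$$
The same bounds hold for $\phi$ with $L_0$ in place of $L$, since $\phi$ comes from $n$ rounds of width one.

**What the task demands.** Equation (A1) and the inequality $|\operatorname{tr}e^{iuH}/d|^2\ge1-u^2\operatorname{tr}H^2/d$ give
$$\mathbb E\langle\phi,D\phi\rangle=\mathbb E\int_0^n\Big(d\,\big|\tfrac1d\operatorname{tr}e^{iuH}\big|^2-\tfrac1d\Big)du\ge\tfrac{d-1}dL_0\,(1-\delta^2/3).$$
Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_0=\phi\otimes\xi$ and $\xi=(\langle\phi|\otimes1)\Psi$. Correctness of the experiment implies $\|\Psi_1\|^2=1-\|\xi\|^2\le\epsilon$.

The vectors $G_\alpha^T\phi$ are orthogonal to $\phi$ and to each other, and each has squared norm $1/d$. Hence $\langle\Psi_0,D\Psi_0\rangle=\|\xi\|^2\langle\phi,D\phi\rangle$, and
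$$\mathbb E\langle\Psi_0,D\Psi_0\rangle\ge\tfrac{d-1}dL_0\,(1-\delta^2/3-\epsilon).\tag{B3}$$
The same orthogonality, with $\|\nabla\xi\|\le\|\nabla\phi\|+\|\nabla\Psi\|$, gives
$$\|D\Psi_0\|\le\|D\phi\|+d^{-1/2}\|\nabla\xi\|\le3L_0 .$$

**The cross term.** Gaussian integration by parts moves $D$ to the other side:
$$|\mathbb E\langle\Psi_0,D\Psi_1\rangle|\le\sqrt\epsilon\,\Big(\mathbb E\|D\Psi_0\|+s^{-2}\,\mathbb E\|H^T_P\phi\|\Big)\le\sqrt\epsilon\,L_0\,(3+1/\delta).\tag{B4}$$
Here we used $\mathbb E\|H_P^T\phi\|^2=s^2(d^2-1)/d$.

By (B2), $|\mathbb E\langle\Psi_0,D\Psi\rangle|\le\frac{d-1}dL$. Combining this with (B3), (B4) and $d/(d-1)\le2$ yields
$$L/L_0\ge1-\delta^2/3-\epsilon-6\sqrt\epsilon-2\sqrt\epsilon/\delta\ge1-10\epsilon^{1/3}.\qquad∎$$

## Appendix C: Estimating a transition probability

We hide a path of random vectors in the generator. What the experiment knows about a vector is measured by the gradient of its state with respect to that vector. This is a Gaussian analogue of recording quantum queries [19].

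Let $m=\lfloor d/2\rfloor$. Let $A_0,A_1\subset A$ be spanned by disjoint sets of $m$ basis vectors, with $|0\rangle,|1\rangle\in A_0$. For real vectors $u,v$ and a round of width $w$, put
$$X(u,v)=\sum_{s=1}^w(uv^T+vu^T)^{(s)}.$$

**Proposition 2.** *Let $g$ be a real standard Gaussian vector in one of $A_0,A_1$, and let $\{e_\alpha\}$ be the basis of the other. Let the unit vector $\psi$ depend smoothly on $g$ and on further independent Gaussians, with polynomially bounded derivatives. Put $x^2=\mathbb E\|\nabla_g\psi\|^2$. Then*
$$\Big(\mathbb E\sum_\alpha\|X(e_\alpha,g)\psi\|^2\Big)^{1/2}\le5(w+m)(1+x).$$
*If $g$ is instead a fixed real vector of norm $\sqrt m$, the bound holds with $x=\sqrt m$.*

*Proof.* Put $T_\alpha=\sum_s(e_\alpha g^T)^{(s)}$, $Q=\sum_s(gg^T)^{(s)}$ and $\Pi=\sum_\alpha e_\alpha e_\alpha^T$.

The one-register terms of $\sum_\alpha T_\alpha^\dagger T_\alpha$ sum to $mQ$. Those of $\sum_\alpha T_\alpha T_\alpha^\dagger$ sum to at most $w\|g\|^2$. In both sums, an unordered pair of registers contributes
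$$\mathrm{SWAP}\,(\Pi\otimes gg^T+gg^T\otimes\Pi)\le1\otimes gg^T+gg^T\otimes1 .$$
Since $(T+T^\dagger)^2\le2(T^\dagger T+TT^\dagger)$, we obtain
$$\sum_\alpha X(e_\alpha,g)^2\le4(w+m)\,Q+2w\|g\|^2 .\tag{C1}$$

In the Gaussian $L^2$ space, multiplication by $g_\beta$ equals $\partial_\beta+\partial_\beta^*$, and
$$\mathbb E\langle\psi,Q\psi\rangle=\sum_s\Big\|\sum_\beta(\partial_\beta+\partial_\beta^*)\langle\beta|_s\psi\Big\|_{L^2}^2 .$$
Proposition 1, applied to $\sum_\beta|\beta\rangle\otimes\partial_\beta\psi$, gives
$$\sum_s\Big\|\sum_\beta\partial_\beta\langle\beta|_s\psi\Big\|^2_{L^2}\le(w+m)x^2 .$$
For $f_\beta=\langle\beta|_s\psi$, the relation $[\partial_\beta,\partial_\gamma^*]=\delta_{\beta\gamma}$ gives
$$\Big\|\sum_\beta\partial^*_\beta f_\beta\Big\|_{L^2}^2=\sum_\beta\|f_\beta\|_{L^2}^2+\sum_{\beta,\gamma}\langle\partial_\gamma f_\beta,\partial_\beta f_\gamma\rangle_{L^2}\le1+x^2 .$$
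Thus $\mathbb E\langle\psi,Q\psi\rangle\le4(w+m)(1+x^2)$. For fixed $g$ this also holds, because $Q\le wm$. Now use (C1) and $\mathbb E\|g\|^2=m$. ∎

*Proof of Theorem 2.* Let $k=\lceil\log_2d\rceil+1$. Put $g_0=\sqrt m|0\rangle$ and $g_{2k}=\sqrt m|1\rangle$. For $0<j<2k$, let $g_j\in A_{j\bmod2}$ be independent real standard Gaussian vectors. Define
$$H=\frac1m\sum_{j=0}^{2k-1}\gamma_j\,(g_jg_{j+1}^T+g_{j+1}g_j^T),\qquad\gamma_j=\frac{\sqrt{(j+1)(2k-j)}}{2k}\le1 .$$
Let $H'$ be the same sum without the two terms containing $g_k$. We compare the gates $e^{i\theta H}$ and $e^{i\theta H'}$, where $\theta=\pi k/n$.

**The answers differ.** Suppose the vectors $g_j/\sqrt m$ were orthonormal. Then $kH$ would be the spin-$k$ operator $J_x$, and $e^{in\theta H}=e^{i\pi J_x}$ would take $|0\rangle$ to $|1\rangle$ up to a phase. This is the perfect transfer chain of [20]. Under $H'$ the transition amplitude would vanish.

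The matrix $Y$ with columns $g_j/\sqrt m$ satisfies $\mathbb E\|Y^TY-1\|_2^2=O(k^2/m)$. With probability $0.99$ it is therefore within $O(k/\sqrt m)$ of an isometry. Both amplitudes are then within $O(k^2/\sqrt m)$ of their ideal values.

For large $d$, a successful experiment thus has average acceptance probabilities that differ by at least $0.32$.

**The states are close.** Put $\tau=5\theta(R+N/m)$ and suppose $\tau\le1/20$. Let $\psi(u)$ be the state under $H'$. For $0<j<k$, put
$$z_j=1+\sup_u\big(\mathbb E\|\nabla_{g_j}\psi(u)\|^2\big)^{1/2}.$$
By (A1), the derivatives of $\psi$ are polynomially bounded, so $z_j$ is finite. Set $z_0=1+\sqrt m$ and $z_k=0$.

The derivative of $\mathbf H'$ in coordinate $\alpha$ of $g_j$ is
$$\tfrac1m\big[\gamma_{j-1}X(e_\alpha,g_{j-1})+\gamma_jX(e_\alpha,g_{j+1})\big],$$
with the second term absent when $j=k-1$. Equation (A1), Minkowski's inequality and Proposition 2 give
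$$z_j\le1+\tau(z_{j-1}+z_{j+1}),\qquad0<j<k .$$
The sequence $\bar z_j=2+2^{-j}\sqrt m$ satisfies the reverse inequality and dominates $z_j$ at both ends. Hence $\max_j(z_j-\bar z_j)_+\le2\tau\max_j(z_j-\bar z_j)_+$, and this maximum is zero. In particular $z_{k-1}\le3$. By symmetry, the corresponding quantity for $g_{k+1}$ is also at most $3$.

The operator $\mathbf H-\mathbf H'$ is linear in $g_k$, which is independent of $\psi$ and of $g_{k\pm1}$. Averaging over $g_k$ gives
$$\mathbb E\|X(g_k,g_{k\pm1})\psi\|^2=\mathbb E\sum_\alpha\|X(e_\alpha,g_{k\pm1})\psi\|^2 .$$
By (A2) and Proposition 2, the two final states are at $L^2$ distance at most $6\tau\le0.3$. This also bounds the difference of the average acceptance probabilities, a contradiction.

Therefore $R+N/m\ge n/(100\pi k)$, and $N+dR\ge mn/(100\pi k)$. ∎

## Appendix D: Upper bounds for all channels

Let $V:A\to B\otimes E$ be a Stinespring isometry of $\Lambda$, with $\dim E=d\dim B$. Purify the closed sequential experiment, and replace each occurrence of $V$ by a variable matrix $W$. The final vector $F(W)$ is a homogeneous polynomial of degree $n$. The outcome comes from a fixed projective measurement $\{E_x\}$ on the unit vector $F(V)$. Put
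$$g(W)=\langle F(V),F(W)\rangle .$$

### 1. Annihilation operators

Let $\mathcal F=\bigoplus_N\mathrm{Sym}^N(P\otimes B\otimes E)$, with vacuum $\Omega$. Let $a=[a_{ci}]$ be the matrix of annihilation operators, where $i$ indexes $P$ and $c$ indexes $B\otimes E$. The vectors $e_W=\bigoplus_N|W\rangle\!\rangle^{\otimes N}/\sqrt{N!}$ satisfy $a_{ci}e_W=W_{ci}e_W$.

For a partition $\lambda$ of $N$ with at most $d$ rows, let $\Pi_\lambda$ be the Schur–Weyl projector on $P^{\otimes N}$. For an integer $\nu\ge d$, define
$$\omega_\nu=\sum_\lambda\prod_{(i,j)\in\lambda}(\nu+j-i)\;\Pi_\lambda,\qquad k_W^\nu=\omega_\nu^{1/2}e_W,\qquad S_\nu=\omega_\nu^{1/2}a\,\omega_\nu^{-1/2}.$$
The entries of $S_\nu$ commute, and $(S_\nu)_{ci}k^\nu_W=W_{ci}k^\nu_W$. The hook-content formula and Cauchy's identity for Schur functions give
$$\langle k_{W'}^\nu,k_W^\nu\rangle=\sum_\lambda s_\lambda(1^\nu)\,s_\lambda(W'^\dagger W)=\det(1-W'^\dagger W)^{-\nu}\tag{D1}$$
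for $\|W\|,\|W'\|<1$. These vectors span a dense subspace of $\mathcal F$.

These are the weighted spaces of [21]. For $\nu=d$ the weights are those of optimal probabilistic port-based teleportation [22]. For $\nu=\dim(B\otimes E)$ they invert, up to normalization, the Haar average in Proposition 1 of [1].

**Proposition 3.** *The operator $S_\nu:A\otimes\mathcal F\to B\otimes E\otimes\mathcal F$ is a contraction.*

*Proof.* Let $U(d)$ act on $P$ by the defining representation and on $A$ by its dual. Then $a$ is equivariant. By Pieri's rule, $A\otimes\Pi_\lambda\mathcal F$ splits into components of highest weight $\lambda-e_i$.

The quadratic Casimir has eigenvalue $c_\lambda=\sum_i\lambda_i(\lambda_i+d+1-2i)$ on weight $\lambda$. On $A\otimes\Pi_\lambda\mathcal F$ it equals $c_\lambda+d-2a^\dagger a$. Hence $a^\dagger a=d+\lambda_i-i$ on the $i$-th component.

If $i=d$ and $\lambda_d=0$, then $a$ vanishes there. Otherwise $a$ maps the component into the range of $\Pi_{\lambda-e_i}$, so on it
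$$S_\nu^\dagger S_\nu=\frac{d+\lambda_i-i}{\nu+\lambda_i-i}\le1.\qquad∎$$

Consequently $F(S_\nu)$ and $g(S_\nu)$ are contractions, being products of contractions.

For a scalar polynomial $p$, write $\|p\|_{\mathcal F}=\|p(a)^\dagger\Omega\|$. The factor $1/d$ in the next bound produces the logarithmic savings.

**Proposition 4.** *If $p$ is homogeneous of degree $\ell\ge1$ and $\|p(S_d)\|\le1$, then*
$$\|p\|_{\mathcal F}^2\le\frac{e\ell}d\,(2d+\ell)^\ell .$$

*Proof.* Assume $p\ne0$. Let $b=p(a)^\dagger$ and $m_j=\|b^j\Omega\|^2$. Normal ordering gives the Newman–Shapiro identity [23], with $\alpha$ running over multi-indices:
$$b^\dagger b=\sum_\alpha\frac1{\alpha!}(\partial^\alpha p)(a)^\dagger(\partial^\alpha p)(a)\ge bb^\dagger+m_1 .$$
By Cauchy–Schwarz, $\|b^\dagger b^j\Omega\|^2\ge m_j^2/m_{j-1}$. Thus $m_{j+1}/m_j\ge m_j/m_{j-1}+m_1$, and so $m_j\ge j!\,m_1^j$.

On the other hand, $\omega_d^{-1/2}b^j\Omega=(p(S_d)^\dagger)^j\Omega$ has norm at most one. Hence $m_j\le(d+j\ell)^{j\ell}$. Take $j=\lceil d/\ell\rceil$ and use $j!\ge(j/e)^j$. ∎

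### 2. From an unphysical operator to a measurement

Let $\psi_V$ be the normalization of $e_{\alpha V}$ or of $k^\nu_{rV}$, where $\alpha>0$ and $0<r<1$. The distribution of its degree $N$ does not depend on $V$. Its normalized degree-$N$ component is obtained by applying $V^{\otimes N}$ to a fixed state. For $e_{\alpha V}$, that state consists of $N$ maximally entangled pairs.

**Proposition 5.** *Let $K$ lower the degree by exactly $n$. Suppose that for every isometry $V$,*
$$K\psi_V=F(V)\otimes\psi_V,\qquad\|(K^\dagger K-1)\psi_V\|\le\eta .$$
*Then one round, with a random number of uses distributed as the degree of $\psi_V$, reproduces the experiment with error $2\eta$.*

*Proof.* Take the polar decomposition $K=Y|K|$ in each degree. Since $|1-t|\le|1-t^2|$ for $t\ge0$,
$$\|Y\psi_V-F(V)\otimes\psi_V\|\le\eta .$$
Complete the effects $Y^\dagger(E_x\otimes1)Y$ to a measurement by assigning $1-Y^\dagger Y$ to any outcome. An event of ideal probability $p$ then has probability at least $p-2\eta$. The effects preserve the degree, so the degree may be sampled in advance.

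It remains to remove the environments, which we do as in [24]. Average the measurement over $u^{\otimes N}$ with $u\in U(E)$. The error bound survives, because every $(1\otimes u)V$ dilates $\Lambda$. In the decomposition
$$\mathrm{Sym}^N(PB\otimes E)=\bigoplus_\mu\mathcal V_\mu^{PB}\otimes\mathcal V_\mu^E ,$$
the averaged effects have the form $\bigoplus_\mu M_{x,\mu}\otimes1$. They are implemented on $(PB)^{\otimes N}$ alone, by measuring the Schur label $\mu$ and then $\{M_{x,\mu}\}$. ∎

We obtain $\eta^2\le6/\sqrt d$ in both cases below. For large $d$ this gives error at most $\epsilon/2$. Cutting off $N$ at $2/\epsilon$ times its mean adds at most $\epsilon/2$, by Markov's inequality.

### 3. Choi states

Take $\psi_V\propto e_{\alpha V}$ and $K=F(a/\alpha)$. Then $K\psi_V=F(V)\otimes\psi_V$ and $K^\dagger K\psi_V=g(a/\alpha)^\dagger\psi_V$.

Expand $g(V+Z)=1+\sum_{\ell\ge1}g_\ell(Z)$ into homogeneous parts. Displacing $\psi_V$ to the vacuum gives
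$$\|(K^\dagger K-1)\psi_V\|^2=\sum_{\ell\ge1}\alpha^{-2\ell}\|g_\ell\|_{\mathcal F}^2 .$$
The polynomial $g_\ell$ is a sum of $\binom n\ell$ terms, each with $Z$ in $\ell$ slots and $V$ in the others. By Proposition 3, each term satisfies the hypothesis of Proposition 4. With $x=n\sqrt d/\alpha$, the sum is at most
$$\frac ed\sum_{\ell\ge1}\frac{\ell\,x^{2\ell}(2+\ell/d)^\ell}{\ell!^2}\le\frac ed\Big(e^{5x}+e^{6ex^2/d}\Big).$$
For $\ell\le d$ we used $\ell(2+\ell/d)^\ell\le6^\ell$. For $\ell>d$ we used $\ell(2+\ell/d)^\ell\le(6e/d)^\ell\,\ell!$.

Choose $x=(\ln d)/10$. The bound is then at most $6/\sqrt d$. The mean number of Choi states is $\alpha^2d=100\,n^2d^2/\ln^2d$.

### 4. One round

Take $\psi_V\propto k^{7d}_{rV}$ and $K=r^{-n}F(S_{7d})$, with $r^{2n}=d^{-1/2}$. Then
$$K\psi_V=F(V)\otimes\psi_V,\qquad K^\dagger K\psi_V=r^{-n}g(S_{7d})^\dagger\psi_V .$$
By (D1) the degree is negative binomial, with mean $7d^2r^2/(1-r^2)\le14nd^2/\ln d$.

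A Möbius map now replaces the displacement. Put $\Delta=VV^\dagger+\sqrt{1-r^2}\,(1-VV^\dagger)$ and
$$\varphi(Z)=(rV+\Delta Z)(1+rV^\dagger Z)^{-1}.$$
Direct multiplication gives
$$1-\varphi(Z')^\dagger\varphi(Z)=(1-r^2)(1+rZ'^\dagger V)^{-1}(1-Z'^\dagger Z)(1+rV^\dagger Z)^{-1}.$$
So $\varphi$ preserves the open unit ball, and replacing $r$ by $-r$ inverts it. By (D1), the rule
$$\mathsf U_\nu k_Z^\nu=\left(\frac{(1-r^2)^{d/2}}{\det(1+rV^\dagger Z)}\right)^{\nu}k^\nu_{\varphi(Z)}$$
defines a unitary on $\mathcal F$, and $\mathsf U_{7d}\Omega=\psi_V$.

Expand $G=g\circ\varphi=\sum_\ell G_\ell$ into homogeneous parts, so that $G_0=r^n$. The contraction $T_\nu=\mathsf U_\nu^\dagger g(S_\nu)\mathsf U_\nu$ satisfies $T_\nu k_Z^\nu=G(Z)k_Z^\nu$. This has two consequences.

First, taking the $\ell$-th Fourier coefficient of $T_\nu$ under the rotations $k_Z^\nu\mapsto k^\nu_{e^{i\gamma}Z}$ shows that $\|G_\ell(S_\nu)\|\le1$. Second, pairing with the vectors $k_Z^\nu$ shows that
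$$T_\nu^\dagger\Omega=\sum_\ell\omega_\nu^{-1/2}G_\ell(a)^\dagger\Omega .\tag{D2}$$
Therefore
$$\|(K^\dagger K-1)\psi_V\|^2=r^{-2n}\sum_{\ell\ge1}\|\omega_{7d}^{-1/2}G_\ell(a)^\dagger\Omega\|^2 .$$

In degree $\ell$ we have $\omega_{7d}\ge(6d)^\ell$. By Proposition 4, the terms with $\ell\le d$ sum to at most $\frac ed\sum_\ell\ell2^{-\ell}=2e/d$.

In degrees above $d$, listing the boxes of $\lambda$ row by row gives
$$\omega_d\,\omega_{7d}^{-1}\le\prod_{t=0}^{d-1}\frac{d+t}{7d+t}\le4^{-d}.$$
The vector (D2) with $\nu=d$ has norm at most one, so these terms sum to at most $4^{-d}$.

Altogether $\eta^2\le\sqrt d\,(2e/d+4^{-d})\le6/\sqrt d$. This proves both upper bounds of Theorem 3. ∎

## Appendix E: Lower bounds for one round

The hard channel announces at its output which experiment should be performed. A one-round experiment receives this announcement after its inputs are fixed. The task is a unitary analogue of the interleaved products of Gowers and Viola [25].

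Let $m=\lfloor d/2\rfloor$ and $k=\lceil C_1\ln m\rceil$. Let $U$ and the entries of $\beta=(B_0,\dots,B_k)$ be independent Haar unitaries on $\mathbb C^m$. Put $s_j=\binom{j+m-1}j$ and
$$z_\beta(U)=|\langle0|B_kUB_{k-1}\cdots UB_0|0\rangle|^2,\qquad h_\beta(U)=s_{9m}\,z_\beta(U)^{9m}-1 .$$
Under the Haar measure, $z$ has distribution $\mathrm{Beta}(1,m-1)$ and mean $1/m$. The function $1+h$ is a probability density, which defines the *planted* measure. Under it, $z$ has distribution $\mathrm{Beta}(9m+1,m-1)$ and mean at least $0.9$.

**Proposition 6.** *There are absolute constants $C_1,c_2>0$ with the following property. Let $\psi(U)$ be a vector-valued polynomial of degree at most $q=\lfloor c_2m^2\rfloor$ in the entries of $U$ and $\bar U$, with $\mathbb E\|\psi\|^2=1$. Then, uniformly in $\psi$ as $m\to\infty$,*
$$\mathbb E_\beta\big\|\mathbb E_U\,h_\beta(U)\,\psi(U)\psi(U)^\dagger\big\|_1\to0 .$$

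*Proof.* **Step 1: reduction to a correlation.** Define $\Psi f=\mathbb E_Uf(U)\psi(U)$ and $\rho=\Psi^\dagger\Psi$. Then $\rho$ is a state on $L^2(U(m))$, supported on the polynomials of degree at most $q$. That space has dimension $M\le\binom{q+2m^2}q$. It is translation invariant, so each evaluation functional on it has norm $\sqrt M$.

The integral kernel $\kappa$ of $\rho^{1/2}$ therefore satisfies $|\kappa|\le M$ and $\iint|\kappa|^2=1$. As in the analysis of the pretty good measurement [26], Hölder's inequality gives
$$\|\Psi h_\beta\Psi^\dagger\|_1^2=\|\rho^{1/2}h_\beta\rho^{1/2}\|_1^2\le\operatorname{tr}(\rho^{1/2}h_\beta\rho^{1/2}h_\beta).$$
The square of the quantity in the proposition is thus at most
$$\iint|\kappa(U,U')|^2\,\Gamma(U,U')\,dU\,dU',\qquad\Gamma(U,U')=\mathbb E_\beta\,h_\beta(U)h_\beta(U').\tag{E1}$$

**Step 2: a character formula.** We have $\mathrm{Sym}^j\otimes\overline{\mathrm{Sym}^j}=\bigoplus_{i\le j}\tau_i$, where $\tau_i$ has highest weight $(i,0,\dots,0,-i)$. Let $\chi_j$ be the character of $\tau_j$. Its dimension is $D_j=s_j^2-s_{j-1}^2\le m^{2j}$.

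Decomposing $|0\rangle^{\otimes9m}\otimes|\bar0\rangle^{\otimes9m}$ gives unit vectors $v_j$ and numbers $\alpha_j\ge0$ with
$$s_{9m}|\langle0|B|0\rangle|^{18m}=\sum_{j=0}^{9m}\alpha_j\langle v_j,\tau_j(B)v_j\rangle .$$
Here $\alpha_0=1$ and $\sum_j\alpha_j=s_{9m}\le2^{10m}$. The left side is a probability density, so Schur orthogonality gives $\alpha_j\le D_j$.

The Haar average of $\tau_j\otimes\bar\tau_{j'}$ vanishes unless $j=j'$, when it projects onto the maximally entangled vector. Averaging over each $B_i$ therefore gives, with $X=U'^\dagger U$,
$$\Gamma(U,U')=\sum_{j=1}^{9m}\frac{\alpha_j^2}{D_j}\left(\frac{\chi_j(X)}{D_j}\right)^k .\tag{E2}$$
In particular $|\Gamma|\le2^{10m}$.

**Step 3: pairs with $|\operatorname{tr}X|\le m/40$.** The character of $\mathrm{Sym}^j$ is $s_j\,\mathbb E_v\langle v,Xv\rangle^j$, where $v$ is a uniformly random unit vector. For $j\le9m$ we have $D_j\ge s_j^2\frac{m-1}{j+m-1}\ge s_j^2/20$. Hence
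$$|\chi_j(X)|/D_j\le20\big(\mathbb E_v|\langle v,Xv\rangle|^{j-1}\big)^2 .$$
By Lévy's concentration inequality, $|\langle v,Xv\rangle|\le1/20$ except with probability $4e^{-cm}$. For $2\le j\le9m$, the ratio is therefore at most $40\cdot400^{1-j}+640e^{-2cm}$. For $j=1$ we use $\chi_1=|\operatorname{tr}X|^2-1$ and $D_1=m^2-1$.

For large $m$ these bounds give $|\chi_j(X)|/D_j\le e^{-c_1j}$ throughout $1\le j\le9m$, with $c_1>0$ absolute. Take $C_1=4/c_1$. Then (E2) gives $|\Gamma|\le\sum_{j\ge1}m^{-2j}\le2/m^2$.

**Step 4: the remaining pairs.** Schur–Weyl duality gives $\mathbb E|\operatorname{tr}X|^{2p}\le p!$, so $\mathbb Ee^{|\operatorname{tr}X|^2/2}\le2$. The remaining pairs thus have Haar measure at most $2e^{-m^2/3200}$. They contribute at most $2M^2\,2^{10m}e^{-m^2/3200}$ to (E1). For small enough $c_2$ we have $M^2\le e^{m^2/6400}$, and this contribution tends to zero. ∎

*Proof of the lower bounds in Theorem 3.* Assume $n\ge2k$. Put $t=\lfloor n/(2k)\rfloor$, $\theta=\pi/(2t)$ and
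$$H_U=\begin{pmatrix}0&U^\dagger\\U&0\end{pmatrix},\qquad W_U=e^{i\theta H_U},$$
padding $H_U$ with zeros if $d$ is odd. Round $\beta$ to a point $[\beta]$ of a finite net, depending only on $d$, so that $z$ changes by at most $0.01$. The channel is
$$\Lambda(\rho)=W_U\rho W_U^\dagger\otimes|[\beta]\rangle\langle[\beta]| .$$

**The sequential experiment.** One use reveals $[\beta]$. Since $W_U^t=iH_U$ on $\mathbb C^{2m}$, a further $kt$ uses produce a bit of mean $z_{[\beta]}(U)$. For large $m$, its planted and Haar means differ by at least $0.8$.

For gates, choose pairwise non-proportional unitaries $L_{[\beta]}$ and use $L_{[\beta]}W_U$ instead. If $n\ge n_0(d)$, then $W_U$ is so close to the identity that $n/2$ uses identify $[\beta]$ with probability $0.99$. The experiment then cancels $L_{[\beta]}$ and proceeds as before. The gap is again at least $0.8$.

In either case, a reproduction with error $1/3$ must have a gap above $0.1$.

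**One round.** Purify the input to a vector $\phi$. The output is a $\beta$-dependent processing of $\psi(U)=(W_U^{\otimes N}\otimes1)\phi$.

Consider the entire function $\zeta\mapsto e^{i\theta\zeta\mathbf H_U}\phi$. Its $\ell$-th Taylor coefficient is a polynomial of degree $\ell$ in $U,\bar U$. On $|\zeta|=2$ its norm is at most $e^{2N\theta}$. By Cauchy's estimate, $\psi$ is uniformly within $2^{-q}e^{2N\theta}$ of a polynomial of degree $q$.

If $N\theta\le q/4$, this error tends to zero. Since $\mathbb E|h|\le2$, replacing $\psi$ by the normalized polynomial changes the gap by $o(1)$. Proposition 6 then makes the gap $o(1)$, a contradiction. Hence
$$N>\frac q{4\theta}=\Omega\!\left(\frac{nd^2}{\log d}\right).$$

**Product inputs.** By convexity we may fix the random choices, and by purification we may take $\phi=\bigotimes_s\phi_s$. Put $\mu_s(U)=\langle\phi_s,H_U\phi_s\rangle$, which is linear in $U,\bar U$. Up to a global phase, $\psi(U)$ is the value at $\zeta=1$ of
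$$\bigotimes_se^{i\theta\zeta(H_U-\mu_s(U))}\phi_s .$$
The spectrum of $H_U$ lies in $[-1,1]$. By Hoeffding's lemma, each factor has norm at most $e^{4\theta^2}$ on $|\zeta|=2$. The approximation error is now $2^{-q}e^{4N\theta^2}$, and the same argument gives
$$N>\frac q{8\theta^2}=\Omega\!\left(\frac{n^2d^2}{\log^2d}\right).\qquad∎$$

## References

1. L. P. Thinh, P. Faist, J. Helsen, D. Elkouss and S. Wehner, *Practical and reliable error bars for quantum process tomography*, arXiv:1808.00358.
2. M. Christandl and R. Renner, Phys. Rev. Lett. **109**, 120403 (2012).
3. V. Giovannetti, S. Lloyd and L. Maccone, Phys. Rev. Lett. **96**, 010401 (2006).
4. J. Haah, R. Kothari, R. O'Donnell and E. Tang, *Query-optimal estimation of unitary channels in diamond distance*, FOCS 2023.
5. E. He, Z. Li and Y. Yang, *Query-optimal unitary channel tomography in diamond distance with parallel access*, arXiv:2609.38145.
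6. A. W. Harrow, A. Hassidim, D. W. Leung and J. Watrous, arXiv:0909.0256.
7. H. Yuan, Phys. Rev. Lett. **117**, 160801 (2016).
8. M. T. Quintino and D. Ebler, arXiv:2109.08202.
9. S. Jeffery, F. Magniez and R. de Wolf, arXiv:1309.6116.
10. N.-H. Chia et al., *On the impossibility of general parallel fast-forwarding of Hamiltonian simulation*, CCC 2023.
11. D. Trillo, B. Dive and M. Navascués, Quantum **4**, 374 (2020).
12. S. Ishizaka and T. Hiroshima, Phys. Rev. Lett. **101**, 240501 (2008).
13. S. Pirandola, R. Laurenza, C. Lupo and J. L. Pereira, npj Quantum Inf. **5**, 50 (2019).
14. P. Kopszak, D. Grinko, A. Burchardt, M. Ozols, M. Studziński and M. Mozrzymas, arXiv:2504.00710.
15. S. Yoshida, R. Niwa, T. Utsumi, R. Takagi and M. Murao, arXiv:2512.21260.
16. R. F. Werner, Phys. Rev. A **58**, 1827 (1998).
17. E. Campbell, Phys. Rev. Lett. **123**, 070503 (2019).
18. A. Kay, D. Kaszlikowski and R. Ramanathan, Phys. Rev. Lett. **103**, 050501 (2009).
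19. M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO 2019.
20. M. Christandl, N. Datta, A. Ekert and A. J. Landahl, Phys. Rev. Lett. **92**, 187902 (2004).
21. J. Faraut and A. Korányi, J. Funct. Anal. **88**, 64 (1990).
22. M. Studziński, S. Strelchuk, M. Mozrzymas and M. Horodecki, Sci. Rep. **7**, 10871 (2017).
23. D. J. Newman and H. S. Shapiro, Bull. Amer. Math. Soc. **72**, 971 (1966).
24. K. Chen, F. Girardi, A. Oufkir, N. Yu and Z. Zhang, arXiv:2604.17369.
25. W. T. Gowers and E. Viola, SIAM J. Comput. **48**, 554 (2019).
26. H. Barnum and E. Knill, J. Math. Phys. **43**, 2097 (2002).
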